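# Limits of the 50% Pruning Rule of Variational Bayesian Matrix Factorization under Non-white Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under white noise, variational Bayesian factorization of a large, fully observed $H\times K$ matrix prunes at least half of the redundant components. We study how far this guarantee extends among centered Gaussian noises whose covariance, averaged over the columns, does not exceed the assumed level. Suppose that $H$ and $K$ grow proportionally, the true rank is $o(H)$, and the covariance matrix of the noise entries has norm $o(K)$. We then find the exact worst case of the expected proportion of surviving components. For the flat prior the worst noise is white, so the guarantee persists. The condition $o(K)$ cannot be replaced by $O(K)$: we construct noise under which a proportion arbitrarily close to one survives. With no bound on this norm, the least pruned proportion over noises with covariance rank at most $n$ is asymptotic to $\sqrt{2\log n/n}$.

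## 1 Introduction

The variational Bayesian (VB) approach to matrix factorization [1, 2] returns a low-rank matrix even when no rank is specified. Nakajima and Sugiyama [3], extending the paper [4], explained this by showing that VB applies positive-part James-Stein shrinkage to each singular value. For the flat prior, the threshold on the squared singular values equals the mean eigenvalue of the noise Gram matrix. Since the median of the Marcenko-Pastur law [5] lies below its mean, they concluded that at least half of the redundant components are pruned. We call this the *50% rule*.

The threshold for finite prior variances was later computed exactly [6], and a condition for rank recovery by empirical VB was obtained [7]. The guarantees on the rank in [3, 7] assume white noise. For non-white noise, the spectrum is described by a system of equations that depends on the whole covariance [8–10], and there are methods that rescale the data to make the noise nearly white [11]. These results treat one noise distribution at a time. They do not say what VB guarantees when the covariance is unknown.

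The closest worst-case results that we know are the following. The paper [12] solved the case of a single row: among nonnegative Gaussian quadratic forms with a given mean, the tail probabilities beyond the mean are governed by the forms with equal weights. The paper [13] showed that, for independent entries with bounds on the entry, row and column variances, the moments of a random matrix are maximized by block-diagonal matrices with i.i.d. blocks. A comparison of moments does not, however, give a comparison of the numbers of eigenvalues above a point in the bulk.

In this paper, we consider Gaussian noise whose covariance, averaged over the columns, is at most the level assumed by VB. We first show that Marcenko-Pastur laws are extremal for the eigenvalue count when the correlations are weak. Consequently the 50% rule holds for all such noise in the large-scale limit. We then construct an example showing that the rule fails as soon as our condition on the correlations is relaxed. Finally, we prove two lower bounds on the amount of pruning that allow arbitrary correlations. The bound in terms of the rank of the covariance is asymptotically exact, while the bound in terms of the matrix size leaves a gap.

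## 2 VB Matrix Factorization under General Gaussian Noise

This section sets up the problem and states the known results that we use.

### 2.1 Formulation

We observe all entries of
$$Z=X^*+\mathcal E\in\mathbb R^{H\times K},\qquad H\le K,$$
where $X^*$ is a fixed matrix of rank $H^*<H$. VB fits the model $X=BA^\top$ with $H$ components, assuming white noise of variance $\sigma^2$ and Gaussian priors of variances $c_a^2$ and $c_b^2$. Let $\widehat X$ be the resulting estimator.

**Proposition 1.** [3, 6] *The rank of $\widehat X$ is the number of eigenvalues of $ZZ^\top$ that exceed $xK\sigma^2$, where*
$$xK=\zeta+\sqrt{\zeta^2-HK},\qquad \zeta=\frac{H+K}{2}+\frac{\sigma^2}{2c_a^2c_b^2}.$$
*Thus $x\ge1$, and $x=1$ for the flat prior $c_ac_b\to\infty$.*

We allow the true noise to be any centered Gaussian matrix. Write
$$R=\frac{\mathcal E}{\sigma\sqrt K}=\sum_{i=1}^n g_iC_i,$$
where the $g_i$ are independent standard normal variables and the $C_i$ are fixed matrices. The least possible $n$ is the rank of the $HK\times HK$ covariance matrix of the entries of $R$. Let $\rho$ be the largest eigenvalue of this covariance matrix. White noise has $\rho=1/K$.

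We denote expectation by $\langle\cdot\rangle$. We call a centered Gaussian noise *calibrated* if
$$\langle\mathcal E\mathcal E^\top\rangle\preceq K\sigma^2I_H,\qquad\text{i.e.,}\qquad \sum_iC_iC_i^\top\preceq I_H. \tag{1}$$
For independent entries, this means that the average variance in each row is at most $\sigma^2$. Some condition of this kind is needed. Indeed, white noise of variance $(1+\varepsilon)\sigma^2$ lifts the whole limiting spectrum above $K\sigma^2$ when $H/K$ is small.

We define the expected proportion of surviving redundant components and the squareness index by
$$\Theta=\frac{\langle\max(0,\operatorname{rank}\widehat X-H^*)\rangle}{H-H^*},\qquad \alpha=\frac{H-H^*}{K}.$$
The paper [3] uses $K-H^*$ as the denominator of $\alpha$. The difference vanishes when $H^*=o(H)$.

Let $\mathrm{rk}_x(R)$ be the number of eigenvalues of $RR^\top$ larger than $x$. Choose $U\in\mathbb R^{(H-H^*)\times H}$ with orthonormal rows and $UX^*=0$. Cauchy interlacing gives
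$$\operatorname{rank}\widehat X\le H^*+\mathrm{rk}_x(UR). \tag{2}$$
Passing from $R$ to $UR$ preserves (1) and increases neither $\rho$ nor $n$. Upper bounds on $\Theta$ therefore need to be proved only for $X^*=0$.

### 2.2 White Noise

For $\lambda>0$, let $\mu_\lambda$ be the Marcenko-Pastur law with ratio $\lambda$ and mean one. For $x>0$, its tail is
$$T_x(\lambda)=\mu_\lambda((x,\infty))=\int_x^\infty\frac{\sqrt{\max\{0,\,4\lambda u-(u+\lambda-1)^2\}}}{2\pi\lambda u}\,du. \tag{3}$$
For $\operatorname{Im}z>0$, the Stieltjes transform $m=\int(u-z)^{-1}d\mu_\lambda(u)$ is the unique solution in the upper half-plane of the equation [5]
$$\frac1m=-z+\frac1{1+\lambda m}. \tag{4}$$

For white noise in the large-scale limit, Theorem 2 of [3] bounds the surviving proportion by $T_1(\alpha)$, written there as $(2\pi\alpha)^{-1}J_0(1)$. This function decreases from $1/2$ at $\alpha\to0$ to about $0.391$ at $\alpha=1$.

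### 2.3 The Free Model

Let $s_1,\dots,s_n$ be a free semicircular family with trace $\tau$, and let $\dagger$ denote the adjoint. For complex $H\times K$ matrices $C=(C_1,\dots,C_n)$, put $R_{\rm free}=\sum_iC_i\otimes s_i$. Let $\nu_C$ be the spectral measure of $R_{\rm free}R_{\rm free}^\dagger$ with respect to $\operatorname{tr}\otimes\tau$. Matrix traces are not normalized, so $\nu_C$ has mass $H$.

Write $\breve R=\begin{pmatrix}0&R\\R^\dagger&0\end{pmatrix}$. The following is the matrix Dyson equation for $\breve R_{\rm free}$, written in blocks.

**Proposition 2.** [9, 14] *For $\operatorname{Im}z>0$, the matrix $M=(\mathrm{id}\otimes\tau)(R_{\rm free}R_{\rm free}^\dagger-z)^{-1}$ satisfies $\operatorname{Im}M=(M-M^\dagger)/(2\mathrm i)\succ0$ and*
$$M^{-1}=-zI+\sum_iC_iVC_i^\dagger,\qquad V=(I+W)^{-1},\qquad W=\sum_iC_i^\dagger MC_i. \tag{5}$$

The free model approximates the Gaussian one when $\rho$ is small. Below, $c$ denotes a universal constant whose value may change.

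**Proposition 3.** [10, Corollary 2.9 and Remark 2.6] *For every smooth compactly supported function $\phi$,*
$$\big|\langle\operatorname{tr}\phi(\breve R)\rangle-(\operatorname{tr}\otimes\tau)\phi(\breve R_{\rm free})\big|\le c\,(H+K)\,\rho\,\|\langle\breve R^2\rangle\|\sum_{j=0}^6\|\phi^{(j)}\|_{L^1}.$$

## 3 Analysis of Sparseness

We treat weakly correlated noise first and arbitrary correlations next. The proofs of Lemma 1 and of the theorems are in the Appendix.

### 3.1 Sparseness under Weak Correlation

**Extremality of the Marcenko-Pastur Law:** Calibrated noise may be confined to some of the columns. White noise on $H/\lambda$ columns has limiting law $\mu_\lambda$, and every $\lambda\ge H/K$ is available. This leads us to define
$$\overline T_x(\alpha)=\max_{\lambda\ge\alpha}T_x(\lambda).$$

**Lemma 1.** *For every $x>0$, the function $\alpha\mapsto\alpha\overline T_x(\alpha)$, extended by $0$ at $\alpha=0$, is concave and nondecreasing. For $x\ge1$ and $\alpha>0$, we have $\overline T_x(\alpha)\le\overline T_1(\alpha)=T_1(\alpha)<1/2$.*

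The following theorem states that no other covariance structure does better in the free model.

**Theorem 1.** *If $C_1,\dots,C_n\in\mathbb C^{H\times K}$ satisfy $\sum_iC_iC_i^\dagger\preceq I_H$, then for every $x>0$,*
$$\nu_C((x,\infty))\le H\,\overline T_x(H/K).$$

Eq. (5) has no explicit solution in general. The proof instead maximizes a smoothed eigenvalue count over all $C$, and shows that at a maximizer Eq. (5) reduces to $K$ copies of the scalar equation (4).

**Worst-case Sparseness of VB:** Combining Theorem 1 with Proposition 3, we obtain a bound for finite matrices.

**Theorem 2.** *For every calibrated noise, every $X^*$ and every $x\ge1$,*
$$\Theta\le\overline T_x(\alpha)+c\,(\rho/\alpha^4)^{1/7}. \tag{6}$$
*Conversely, fix $x\ge1$, and let $H,K\to\infty$ with $H/K\to\alpha_0\in(0,1]$ and $H^*=o(H)$. Then there is calibrated noise with independent entries for which $\rho\to0$ and $\Theta\to\overline T_x(\alpha_0)$.*

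Thus the 50% rule holds in the limit whenever $\rho\to0$ and $\alpha$ stays away from zero. This covers every calibrated variance profile with entry variances $o(K)\sigma^2$. It also covers calibrated noise with independent rows, or independent columns, whose covariance matrices have norms uniformly $o(K)\sigma^2$.

For the flat prior, the limit of (6) is the curve $T_1(\alpha)$ of [3], so *white noise is least favorable*. No larger threshold has this property for all $\alpha$. If $x>1$ and $\alpha\le(\sqrt x-1)^2$, then $T_x(\alpha)=0$ while $\overline T_x(\alpha)>0$.

The bound on the generalization error in Theorem 3 of [3] does not extend to this class. To see this, take $X^*=0$ and $x=1$, and let $R$ have independent entries of variance $1/K'$ in $K'$ columns and zeros elsewhere. By the shrinkage formula of [3], an eigenvalue $u>0$ of $RR^\top$ contributes $K\sigma^2\max(0,u-1)^2/u\ge K\sigma^2(u-2)$ to $\|\widehat X\|_{\rm Fro}^2$. The expected squared error is therefore at least $K\sigma^2(H-2K')$. If $K'\to\infty$ and $K'=o(H)$, then $\rho\to0$, and yet VB is asymptotically no better than least squares.

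### 3.2 Sparseness under Arbitrary Correlation

**Noise That Survives the Threshold:** To break the 50% rule, we look for a spectrum in which most eigenvalues coincide and a few are zero. The zeros then pull the mean below the common value.

Index the coordinates of $\mathbb R^{2^n}$ by the vertices $s\in\{0,1\}^n$ of the hypercube, and define
$$\Gamma_i\boldsymbol e_s=(-1)^{s_1+\dots+s_{i-1}}\boldsymbol e_{s\oplus i},$$
where $s\oplus i$ is $s$ with the $i$-th bit flipped. These are the classical Jordan-Wigner matrices, whose sum is the signed hypercube matrix used in [15]. They are symmetric, square to $I$, and anticommute. Hence $\Gamma(\boldsymbol g)=\sum_ig_i\Gamma_i$ satisfies $\Gamma(\boldsymbol g)^2=\|\boldsymbol g\|^2I$.

**Lemma 2.** *Let $\mathcal R,\mathcal D\subset\{0,1\}^n$ be such that each vertex of $\mathcal R$ has exactly $k<n$ neighbors in $\mathcal D$. Form $R_0$ from $\Gamma(\boldsymbol g)/\sqrt{n-k}$ by keeping the rows in $\mathcal R$ and setting the columns in $\mathcal D$ to zero. Then $\langle R_0R_0^\top\rangle=I$, and*
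$$\langle\mathrm{rk}_x(R_0)\rangle\ge(|\mathcal R|-|\mathcal D|)\Pr\big(\chi_n^2>x(n-k)\big).$$

*Proof.* Let $\Pi$ be the coordinate projection onto the complement of $\mathcal D$. The matrix $\sum_i\Gamma_i\Pi\Gamma_i$ is diagonal, and its entries count neighbors outside $\mathcal D$. This gives the first claim. The second holds because $(n-k)R_0R_0^\top$ differs from $\|\boldsymbol g\|^2I$ by a matrix of rank at most $|\mathcal D|$. ∎

By mixing independent copies of such a block, we can make all entry variances equal while keeping $\rho$ bounded.

**Theorem 3.** *Let $X^*=0$, $x=1$ and $0<\varepsilon<1$.*

*(i) For every $\alpha_0\in(0,1]$, there are sizes $H,K\to\infty$ with $H/K\to\alpha_0$ and centered Gaussian noises with bounded $\rho$ such that*
$$\langle\mathcal E_{l,m}^2\rangle=\sigma^2\ \text{ for all } l,m,\qquad\langle\mathcal E\mathcal E^\top\rangle=K\sigma^2I_H,\qquad\Theta\ge1-\varepsilon.$$

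*(ii) For every $\rho_0>0$, there is $\alpha_0>0$ for which the same holds with $\rho\le\rho_0$. Moreover, the noise can be taken to be white noise of variance at least $(1-\varepsilon)\sigma^2$ plus an independent Gaussian term.*

Every entry of this noise has exactly the distribution that VB assumes, and still almost nothing is pruned. By (i), the condition $\rho\to0$ cannot be weakened to $\rho=O(1)$ at any aspect ratio. By (ii), no positive constant bound on $\rho$ secures the 50% rule at all aspect ratios.

**Pruning That No Correlation Can Prevent:** We finally ask how close to one $\Theta$ can be. In terms of the rank of the covariance, the construction of Lemma 2 is optimal, including the constant.

**Theorem 4.** *Let $\Theta_n$ be the supremum of $\Theta$ over all sizes, all $X^*$, all $x\ge1$ and all calibrated noises whose covariance has rank at most $n$. Then, as $n\to\infty$,*
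$$1-\Theta_n=(1+o(1))\sqrt{\frac{2\log n}{n}}.$$

There is also a guarantee that depends only on the size of the matrix.

**Theorem 5.** *For every calibrated noise, every $X^*$ and every $x\ge1$,*
$$\langle H-\operatorname{rank}\widehat X\rangle\ge\frac{\sqrt{H-H^*}}{420}.$$
*On the other hand, for infinitely many $H$ there are $K\ge H$ and a calibrated noise such that, for $X^*=0$ and $x=1$, the left-hand side is at most $cH(\log\log H)^2/\log H$.*

Thus the expected number of pruned components always diverges with $H-H^*$, although their proportion may tend to zero. We have not determined the true order between these two bounds.

## 4 Conclusions

We have studied the range of validity of the 50% rule among calibrated Gaussian noises. In the large-scale limit it holds whenever the covariance of the noise entries has norm $o(K)\sigma^2$, because Marcenko-Pastur laws maximize the eigenvalue count. At norm $O(K)\sigma^2$, anticommuting noise patterns can make almost all redundant components survive.

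It remains to close the gap in Theorem 5, to find the exact worst case when $H^*$ is proportional to $H$, and to treat non-Gaussian noise.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Put $f(\lambda)=\lambda T_x(\lambda)$ and $f(0)=0$. Let $D=4\lambda u-(u+\lambda-1)^2$. Where $D>0$, we have
$$\frac{\partial}{\partial\lambda}\frac{\sqrt D}{2\pi u}=\frac{u+1-\lambda}{2\pi u\sqrt D}=-\frac1\pi\frac{\partial}{\partial u}\arccos\frac{u+\lambda-1}{2\sqrt{\lambda u}}.$$
The argument of the arccosine equals one at the upper edge $u=(1+\sqrt\lambda)^2$. Hence
$$f'(\lambda)=\frac1\pi\arccos\frac{x+\lambda-1}{2\sqrt{\lambda x}}, \tag{7}$$
where the argument is clipped to $[-1,1]$.

If $x\le1$, the argument increases with $\lambda$, so $f$ is concave. Then $T_x=f/\lambda$ is nonincreasing and $\overline T_x=T_x$. For $x=1$, Eq. (7) gives $f'<1/2$, and therefore $T_1<1/2$.

If $x>1$, then $f$ is convex on $[0,x-1]$ and concave on $[x-1,\infty)$. The function $\lambda f'-f=\lambda^2T_x'$ starts at zero, is nondecreasing on the first interval and nonincreasing on the second, and is eventually negative. So $T_x$ is nondecreasing up to some $\lambda_x\ge x-1$ and nonincreasing afterwards. The function $\alpha\overline T_x(\alpha)$ equals $f$ on $[\lambda_x,\infty)$, and on $[0,\lambda_x]$ it equals the tangent to $f$ at $\lambda_x$. It is therefore concave.

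A nonnegative concave function on $[0,\infty)$ is nondecreasing. Finally, $\overline T_x$ is clearly nonincreasing in $x$. ∎

### A.2 Proof of Theorem 1

**Normalization:** Let $\Sigma=\sum_iC_iC_i^\dagger$, which we may assume to be nonzero. Restrict the rows to the range of $\Sigma$ and replace $C_i$ by $\Sigma^{-1/2}C_i$. This can only increase $R_{\rm free}^\dagger R_{\rm free}$ in the operator order, so by the min-max principle it does not decrease $\nu_C((x,\infty))$. By Lemma 1, the asserted bound is nondecreasing in the number of rows. We may thus assume that $C$ lies in the compact Stiefel manifold
$$\mathcal C=\Big\{C:\ \sum_iC_iC_i^\dagger=I_H\Big\}.$$

**A Smoothed Count:** Fix $z$ with $\operatorname{Im}z>0$, and put
$$\Psi_z(C)=\int\arg(z-u)\,d\nu_C(u).$$
The integrand lies in $(0,\pi)$. As $z\to x$, it tends to $\pi$ for $u>x$ and to $0$ for $u<x$.

We use the standard log-determinant functional associated with (5); compare [8]. For any $M$ with $\operatorname{Im}M\succ0$, let
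$$F(M,C,z)=-\log\det M-z\operatorname{tr}M-H+\log\det(I+W),\qquad W=\sum_iC_i^\dagger MC_i,$$
where $\log\det$ is the sum of the principal logarithms of the eigenvalues. The eigenvalues of $M$ lie in the open upper half-plane. So do the nonzero eigenvalues of $W$, because $\operatorname{Im}W\succeq0$, and $\boldsymbol v^\dagger(\operatorname{Im}W)\boldsymbol v=0$ forces $C_i\boldsymbol v=0$ for all $i$. Hence $F$ is smooth.

From now on, $M=M(C,z)$ is the matrix of Proposition 2. It is smooth in $(C,z)$ by its definition as a resolvent. Eq. (5) says that $\partial F/\partial M=0$ at this matrix. The total derivative of $F$ in $z$ is therefore $-\operatorname{tr}M$, which is also the derivative of $\int\log(u-z)\,d\nu_C(u)$. Both functions equal $H\log(-z)+o(1)$ as $z\to\mathrm i\infty$, so they coincide. In particular, $\Psi_z=\pi H+\operatorname{Im}F$.

Let $w_1,\dots,w_K$ be the eigenvalues of $W$, with algebraic multiplicity. Multiplying (5) by $M$ gives $z\operatorname{tr}M+H=\operatorname{tr}(WV)$. Thus
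$$\int\log(u-z)\,d\nu_C(u)=-\log\det M+\sum_{j=1}^K\Big(\log(1+w_j)-\frac{w_j}{1+w_j}\Big). \tag{8}$$
The same argument, applied to $-\lambda\log m-\lambda zm-\lambda+\log(1+\lambda m)$ and Eq. (4), gives
$$\lambda\int\log(u-z)\,d\mu_\lambda(u)=-\lambda\log m+\log(1+\lambda m)-\frac{\lambda m}{1+\lambda m}. \tag{9}$$
For $\lambda=0$, we read both sides as zero.

**Stationarity:** Let $C$ maximize $\Psi_z$ on $\mathcal C$. Since $\partial F/\partial M=0$, the first variation is
$$\delta\Psi_z=\operatorname{Im}\sum_i\operatorname{tr}\big[V(\delta C_i^\dagger MC_i+C_i^\dagger M\delta C_i)\big]=\operatorname{Im}\sum_i\operatorname{tr}\big[\delta C_i^\dagger(MC_iV-M^\dagger C_iV^\dagger)\big].$$
By the Lagrange multiplier rule, there is an $H\times H$ matrix $\Lambda$ such that
$$MC_iV-M^\dagger C_iV^\dagger=\Lambda C_i\qquad\text{for all } i.$$
Multiplying by $C_i^\dagger$ on the right, summing, and using (5), we find $\Lambda=zM-\bar zM^\dagger$.

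Put $N=(V-zI)^{-1}$. Since $\operatorname{Im}V=-V(\operatorname{Im}W)V^\dagger\preceq0$, this inverse exists and $\operatorname{Im}N\succ0$. The stationarity condition and Eq. (5) become
$$MC_iN^{-1}=M^\dagger C_i(N^\dagger)^{-1}, \tag{10}$$
$$M^{-1}=\sum_iC_iN^{-1}C_i^\dagger. \tag{11}$$

Let $P=WN^{-1}$, and note that $W$ and $N$ commute. Multiplying (10) by $C_i^\dagger$ on the left and summing gives $P=W^\dagger(N^\dagger)^{-1}=P^\dagger$. Eq. (11) gives $\operatorname{tr}P=H$.

Both $N$ and $P$ are rational functions of $W$. Let $m_j$ and $\lambda_j$ be their eigenvalues corresponding to $w_j$. Then $\lambda_j$ is real and $w_j=\lambda_jm_j$. Since $\operatorname{Im}m_j>0$ and $\operatorname{Im}w_j\ge0$, we obtain
$$\lambda_j\ge0,\qquad\sum_{j=1}^K\lambda_j=H,\qquad\frac1{m_j}=-z+\frac1{1+\lambda_jm_j}. \tag{12}$$
So $m_j$ is the Stieltjes transform of $\mu_{\lambda_j}$ whenever $\lambda_j>0$.

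**The Phase of the Determinant:** It remains to express $\operatorname{Im}\log\det M$ by the same scalars. We use the phases of a matrix in the sense of [16], and include the facts that we need.

If $J=\operatorname{Im}Y\succ0$, write $Y=J^{1/2}(D+\mathrm iI)J^{1/2}$, where $D$ is Hermitian with eigenvalues $d_l$. Then $(Y^\dagger)^{-1}Y$ is similar to $(D-\mathrm iI)^{-1}(D+\mathrm iI)$. It is therefore diagonalizable, with eigenvalues $e^{2\mathrm i\psi_l}$, where $\psi_l=\arg(d_l+\mathrm i)\in(0,\pi)$. Define $\operatorname{Ph}(Y)$ by applying the function $e^{2\mathrm i\psi}\mapsto\psi$ to $(Y^\dagger)^{-1}Y$. Then
$$\operatorname{tr}\operatorname{Ph}(Y)=\operatorname{Im}\log\det Y. \tag{13}$$
Indeed, the two sides agree modulo $2\pi$, are continuous on the convex set $\{\operatorname{Im}Y\succ0\}$, and agree at $Y=\mathrm iI$.

Eq. (10) reads $(M^\dagger)^{-1}M\,C_i=C_i\,(N^\dagger)^{-1}N$. Using one interpolating polynomial on both spectra, we get $\operatorname{Ph}(M)C_i=C_i\operatorname{Ph}(N)$. By (11),
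$$\operatorname{tr}\operatorname{Ph}(M)=\sum_i\operatorname{tr}\big[\operatorname{Ph}(M)C_iN^{-1}C_i^\dagger M\big]=\operatorname{tr}[\operatorname{Ph}(N)P].$$
Since $N$ commutes with the Hermitian matrix $P$, it is block diagonal with respect to the orthogonal eigenspaces of $P$. Applying (13) to $M$ and to each block of $N$ yields
$$\operatorname{Im}\log\det M=\sum_j\lambda_j\arg m_j.$$
Substituting this in (8) and comparing with (9) and (12), we conclude that
$$\max_{\mathcal C}\Psi_z=\sum_{j=1}^K\lambda_j\int\arg(z-u)\,d\mu_{\lambda_j}(u). \tag{14}$$

**Removing the Smoothing:** Let $z=x+\mathrm i\eta$, with $\eta\downarrow0$ along a sequence on which all the $\lambda_j$ in (14) converge. Call the limits $\lambda_j^0$. The $j$-th term of (14) tends to $\pi\lambda_j^0T_x(\lambda_j^0)$, read as zero if $\lambda_j^0=0$. This holds because the integrand is bounded, and because $\mu_\lambda$ is weakly continuous in $\lambda>0$ and has no atom at $x$.

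For any fixed $C\in\mathcal C$, Fatou's lemma gives $\liminf\Psi_z(C)\ge\pi\nu_C((x,\infty))$. By Lemma 1 and Jensen's inequality,
$$\nu_C((x,\infty))\le\sum_{j=1}^K\lambda_j^0\,\overline T_x(\lambda_j^0)\le H\,\overline T_x(H/K).\qquad∎$$

### A.3 Proof of Theorem 2

By (2), we may take $X^*=0$ and $\alpha=H/K$. The case $\rho=0$ is trivial. Put $\delta=(\rho/\sqrt\alpha)^{1/7}$, so that the error term in (6) is $c\delta/\sqrt\alpha$. We may assume $\delta<1$. We may also assume $x\le1/\delta$, since $\Theta\le1/x$ by (1) and Markov's inequality.

The matrix $\langle R^\top R\rangle$ has trace at most $H$, so at most $\delta H$ of its eigenvalues exceed $1/\delta$. Let $\Pi$ project onto its remaining eigenvectors, and let $R'=R\Pi$. Then $\mathrm{rk}_x(R)\le\mathrm{rk}_x(R')+\delta H$. The matrix $R'$ satisfies (1), its covariance has norm at most $\rho$, and $\|\langle(\breve R')^2\rangle\|\le1/\delta$.

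Take a smooth even function $0\le\phi\le1$ that equals one for $|t|\le\sqrt x-\delta$ and zero for $|t|\ge\sqrt x$, with $\sum_{j\le6}\|\phi^{(j)}\|_{L^1}\le c\delta^{-5}$. We have $2\,\mathrm{rk}_x(R')\le\operatorname{tr}(1-\phi)(\breve R')$. Proposition 3 and Theorem 1 now give
$$\langle\mathrm{rk}_x(R')\rangle\le H\,\overline T_{(\sqrt x-\delta)^2}(\alpha)+cK\rho\,\delta^{-6}.$$

By (3), the density of $\sqrt u$ on $(0,\infty)$ under $\mu_\lambda$ is at most $2/(\pi\sqrt\lambda)$. Hence $\overline T_{(\sqrt x-\delta)^2}(\alpha)\le\overline T_x(\alpha)+\delta/\sqrt\alpha$. Since $K\rho\delta^{-6}=H\delta/\sqrt\alpha$, Eq. (6) follows.

For the converse, let $\lambda\ge\alpha_0$ attain $\overline T_x(\alpha_0)$, and put $K'=\min(K,\lceil H/\lambda\rceil)$. Give $R$ independent entries of variance $1/K'$ in $K'$ columns and zeros elsewhere. This noise is calibrated, and $\rho=1/K'\to0$. The Marcenko-Pastur law gives $\langle\mathrm{rk}_x(R)\rangle/H\to T_x(\lambda)$. Adding $X^*$ changes the count by at most $H^*=o(H)$. ∎

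### A.4 Proof of Theorem 3

For $a_j\ge0$ and $t\ge0$, the inequality $\log(1+y)\ge y-y^2/2$ gives
$$\Big\langle\exp\Big(-t\sum_ja_j(g_j^2-1)\Big)\Big\rangle\le\exp\Big(t^2\sum_ja_j^2\Big). \tag{15}$$
In particular, for $k=\lceil\sqrt{2n\log n}\rceil$,
$$\Pr(\chi_n^2\le n-k)\le e^{-k^2/(4n)}\le n^{-1/2}. \tag{16}$$

**A Square Block:** Let $n=2^p$, and list the elements of $\mathbb F_2^p$ as $\xi_1,\dots,\xi_n$. Assign to a vertex $s$ its Hamming syndrome $\sum_is_i\xi_i$. Among the neighbors of any vertex, each syndrome occurs exactly once.

Let $\mathcal R$ be the whole hypercube, of size $d=2^n$. Let $\mathcal D$ consist of the vertices whose syndrome lies in a fixed set of size $k$, with $k$ as in (16). Then Lemma 2 applies, with $|\mathcal D|=dk/n$. By (16) and continuity, we can fix a large $n$ and a small $\eta>0$, depending only on $\varepsilon$, such that
$$\langle\mathrm{rk}_{1+\eta}(R_0)\rangle\ge(1-\varepsilon/2)\,d. \tag{17}$$

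**Proof of (i):** Let $m\ge d$ run through the powers of two. Let $m'$ be the least number of the form $2^a12^b$, with integers $a,b\ge0$, that is at least $m/\alpha_0$. Hadamard matrices of orders $m$ and $m'$ exist by Kronecker products. Also $m/m'\to\alpha_0$, because $\log_212$ is irrational.

Choose orthonormal vectors $\boldsymbol u_1,\dots,\boldsymbol u_m\in\{\pm m^{-1/2}\}^m$ and orthonormal vectors $\boldsymbol v_1,\dots,\boldsymbol v_m\in\{\pm m'^{-1/2}\}^{m'}$. Let $R^{(1)},\dots,R^{(m)}$ be independent copies of $R_0$, the $j$-th having its columns cyclically shifted by $j$. Put
$$R_1=\sum_{j=1}^mR^{(j)}\otimes\boldsymbol u_j\boldsymbol v_j^\top,\qquad H=dm,\qquad K=dm'.$$

We have $R_1R_1^\top=\sum_jR^{(j)}R^{(j)\top}\otimes\boldsymbol u_j\boldsymbol u_j^\top$. Hence $\langle R_1R_1^\top\rangle=I_H$, and (17) gives $\langle\mathrm{rk}_{1+\eta}(R_1)\rangle\ge(1-\varepsilon/2)H$.

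The variances in each row of $R_0$ sum to one, and each cyclic shift occurs $m/d$ times. Every entry of $R_1$ therefore has variance $(m/d)/(mm')=1/K$.

Finally, the map from the blocks to $R_1$ is an isometry for the Frobenius norm. So $R_1$ has the same $\rho$ as $R_0$, which is at most $\langle\|R_0\|_{\rm Fro}^2\rangle=d$. The noise $\sigma\sqrt K R_1$ proves (i).

**Proof of (ii):** Put $\beta=\min(\varepsilon,\rho_0/(2d))$. Take $\alpha_0\le\varepsilon\beta^2\eta^2/6$ to be a negative power of two, so that $H/K=\alpha_0$ in the construction above. Let $R_2$ be independent white noise with entry variance $1/K$, and put
$$R=\sqrt\beta\,R_1+\sqrt{1-\beta}\,R_2.$$
The two moment conditions hold, and $\rho\le\beta d+1/K\le\rho_0$ for large $K$. Write $RR^\top=\beta R_1R_1^\top+(1-\beta)I+\Delta$, where
$$\Delta=(1-\beta)(R_2R_2^\top-I)+\sqrt{\beta(1-\beta)}\,(R_1R_2^\top+R_2R_1^\top).$$

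The two terms of $\Delta$ are uncorrelated. Moreover, $\langle\|R_2R_2^\top-I\|_{\rm Fro}^2\rangle=H(H+1)/K$ and $\langle\|R_1R_2^\top\|_{\rm Fro}^2\rangle=H^2/K$. Thus $\langle\|\Delta\|_{\rm Fro}^2\rangle\le3\alpha_0H$.

At most $\|\Delta\|_{\rm Fro}^2/(\beta\eta)^2$ eigenvalues of $\Delta$ lie below $-\beta\eta$. By Weyl's inequality,
$$\langle\mathrm{rk}_1(R)\rangle\ge\langle\mathrm{rk}_{1+\eta}(R_1)\rangle-\frac{3\alpha_0H}{\beta^2\eta^2}\ge(1-\varepsilon)H.\qquad∎$$

### A.5 Proof of Theorem 4

Take $k$ as in (16). In Lemma 2, let $\mathcal R$ and $\mathcal D$ be the vertices of weight $k$ and $k-1$, respectively. Then $H=\binom nk$ and $K=2^n$. For $X^*=0$, $x=1$ and large $n$, we obtain
$$1-\Theta\le\frac{k}{n-k+1}+n^{-1/2}=(1+o(1))\sqrt{\frac{2\log n}n}. \tag{18}$$

For the opposite bound, we may take $X^*=0$ by (2), and $x=1$ by monotonicity. Write $RR^\top=(\|\boldsymbol g\|^2/n)S$. The matrix $S$ depends only on $\boldsymbol g/\|\boldsymbol g\|$, so it is independent of $\|\boldsymbol g\|$ and satisfies $\langle S\rangle\preceq I$. A uniformly chosen eigenvalue $\ell$ of $S$ thus has $\langle\ell\rangle\le1$.

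Let $b_n=\sup_{y>0}(y/n)\Pr(\chi_n^2>y)$. Conditioning on $\ell$ and taking $y=n/\ell$ when $\ell>0$, we get
$$\Theta=\Pr(\ell\|\boldsymbol g\|^2>n)\le\langle\ell\rangle b_n\le b_n.$$

Fix $0<a<1$ and put $y_0=n-a\sqrt{2n\log n}$. For $y\le y_0$, the expression defining $b_n$ is at most $1-a\sqrt{2\log n/n}$. For $y>y_0$, it is at most
$$\frac1n\big\langle\chi_n^2\,\mathbf 1\{\chi_n^2>y_0\}\big\rangle=1-\Pr(\chi_{n+2}^2\le y_0).$$
By the Berry-Esseen theorem, the last probability is $n^{-a^2/2+o(1)}$, which exceeds $\sqrt{2\log n/n}$ for large $n$. Hence $1-\Theta_n\ge a\sqrt{2\log n/n}$ for large $n$. Letting $a\uparrow1$ completes the proof. ∎

### A.6 Proof of Theorem 5

For the second assertion, we use the example in (18). For large $n$ it satisfies $\sqrt n\le\log H\le k\log n$ and $k^2\le3n\log n$. Therefore
$$\frac kn\le\frac{3\log n}{k}\le\frac{3(\log n)^2}{\log H}\le\frac{12(\log\log H)^2}{\log H}.$$

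For the first assertion, we may take $X^*=0$ by (2). Let $Q=RR^\top-\langle RR^\top\rangle$. By (1), $RR^\top-xI\preceq Q$. It thus suffices to show that, for *every* centered Gaussian matrix $R$ with $H$ rows, the number $n_-$ of nonpositive eigenvalues of $Q$ satisfies $\langle n_-\rangle\ge\sqrt H/420$.

**Choice of Coordinates:** For a fixed $\boldsymbol v$, the variable $q(\boldsymbol v)=\boldsymbol v^\top Q\boldsymbol v$ is distributed as $\sum_ja_j(g_j^2-1)$. Here the $a_j$ are the squared singular values of the matrix $(C_1^\top\boldsymbol v,\dots,C_n^\top\boldsymbol v)$. The quantity $\|\boldsymbol v\|_R=(\sum_ja_j^2)^{1/4}$ is the Schatten 4-norm of this matrix, so it is a seminorm in $\boldsymbol v$.

The kernel of this seminorm lies in the kernel of $Q$. If it has dimension $h$, it contributes $h$ to $n_-$, and $h+\sqrt{H-h}/420\ge\sqrt H/420$. We may therefore assume that $\|\cdot\|_R$ is a norm.

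By Sylvester's law of inertia, multiplying $R$ on the left by a fixed invertible matrix does not change $n_-$. By John's theorem [17], we may then assume that $\|\boldsymbol v\|_R\le\|\boldsymbol v\|$ for all $\boldsymbol v$, and that
$$I_H=\sum_j\omega_j\boldsymbol u_j\boldsymbol u_j^\top,\qquad\omega_j>0,\qquad\|\boldsymbol u_j\|=\|\boldsymbol u_j\|_R=1.$$

**The Sum of the Negative Eigenvalues:** The variable $q(\boldsymbol u_j)$ has mean zero, variance $2$, and fourth moment at most $60$. By Hölder's inequality, $\langle|q(\boldsymbol u_j)|\rangle\ge\sqrt{8/60}>1/3$, so its negative part has mean at least $1/6$. Let $Q_-\succeq0$ be the negative part of $Q$. Since $\boldsymbol u^\top Q_-\boldsymbol u\ge\max(0,-q(\boldsymbol u))$ and $\sum_j\omega_j=H$, we have
$$\langle\operatorname{tr}Q_-\rangle\ge H/6. \tag{19}$$

**The Most Negative Eigenvalue:** We use the PAC-Bayesian argument for lower tails from [18]. Put $t=\sqrt H$ and
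$$\Xi=\int\exp\big(-tq(\boldsymbol\theta)-t^2\|\boldsymbol\theta\|^4\big)\,\mathcal N_H(\boldsymbol\theta;\boldsymbol0,I/H)\,d\boldsymbol\theta,$$
where $\mathcal N_H$ is the normal density. By (15), $\langle\Xi\rangle\le1$.

For a unit vector $\boldsymbol v$, the normal law with mean $\boldsymbol v$ and covariance $I/H$ has Kullback-Leibler divergence $H/2$ from the centered one. Under this law, $q(\boldsymbol\theta)$ has mean $q(\boldsymbol v)+\operatorname{tr}Q/H$, and $\|\boldsymbol\theta\|^4$ has mean $4+6/H\le10$. Jensen's inequality gives, for every realization of $R$ and every unit vector $\boldsymbol v$,
$$-t\big(q(\boldsymbol v)+\operatorname{tr}Q/H\big)-10t^2\le H/2+\log\Xi.$$
Hence
$$\|Q_-\|\le11\sqrt H+\Omega,\qquad\Omega=|\operatorname{tr}Q|/H+\max(0,\log\Xi).$$

Each diagonal entry of $Q$ has variance at most $2$, and $\Pr(\log\Xi>y)\le e^{-y}$. So both terms of $\Omega$ have second moment at most $2$, and $\langle\Omega^2\rangle\le8$. It follows that $\langle\max(0,\Omega-24)\rangle\le\langle\Omega^2\rangle/96\le1/12$.

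Finally,
$$\operatorname{tr}Q_-\le n_-\|Q_-\|\le(11\sqrt H+24)\,n_-+H\max(0,\Omega-24).$$
Taking expectations and using (19) gives $H/12\le35\sqrt H\,\langle n_-\rangle$, as required. ∎

## References

1. Lim, Y.J., Teh, Y.W.: Variational Bayesian Approach to Movie Rating Prediction. In: Proc. of KDD Cup and Workshop. (2007)
2. Raiko, T., Ilin, A., Karhunen, J.: Principal Component Analysis for Large Scale Problems with Lots of Missing Values. In: Proc. of ECML. (2007) 691–698
3. Nakajima, S., Sugiyama, M.: Analysis of Variational Bayesian Matrix Factorization. In: Proc. of PAKDD. (2009) 314–326
4. Nakajima, S., Watanabe, S.: Variational Bayes Solution of Linear Neural Networks and its Generalization Performance. Neural Computation **19** (2007) 1112–1153
5. Marcenko, V.A., Pastur, L.A.: Distribution of Eigenvalues for Some Sets of Random Matrices. Mathematics of the USSR-Sbornik **1** (1967) 457–483
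6. Nakajima, S., Sugiyama, M., Babacan, S.D., Tomioka, R.: Global Analytic Solution of Fully-observed Variational Bayesian Matrix Factorization. Journal of Machine Learning Research **14** (2013) 1–37
7. Nakajima, S., Tomioka, R., Sugiyama, M., Babacan, S.D.: Condition for Perfect Dimensionality Recovery by Variational Bayesian PCA. Journal of Machine Learning Research **16** (2015) 3757–3811
8. Hachem, W., Loubaton, P., Najim, J.: Deterministic Equivalents for Certain Functionals of Large Random Matrices. Annals of Applied Probability **17** (2007) 875–930
9. Helton, J.W., Rashidi Far, R., Speicher, R.: Operator-valued Semicircular Elements: Solving a Quadratic Matrix Equation with Positivity Constraints. International Mathematics Research Notices (2007) rnm086
10. Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix Concentration Inequalities and Free Probability. Inventiones Mathematicae **234** (2023) 419–487. arXiv:2108.06312
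11. Landa, B., Strino, F., Parisi, F., Li, R., Kluger, Y.: Blind Noise Equalization for Large Data Matrices under General Variance Profiles. arXiv:2611.08784 (2026)
12. Székely, G.J., Bakirov, N.K.: Extremal Probabilities for Gaussian Quadratic Forms. Probability Theory and Related Fields **126** (2003) 184–202
13. Brailovskaya, T., van Handel, R.: Extremal Random Matrices with Independent Entries and Matrix Superconcentration Inequalities. arXiv:2401.06284 (2024)
14. Haagerup, U., Thorbjørnsen, S.: A New Application of Random Matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ Is Not a Group. Annals of Mathematics **162** (2005) 711–775
15. Huang, H.: Induced Subgraphs of Hypercubes and a Proof of the Sensitivity Conjecture. Annals of Mathematics **190** (2019) 949–955
16. Wang, D., Chen, W., Khong, S.Z., Qiu, L.: On the Phases of a Complex Matrix. Linear Algebra and its Applications **593** (2020) 152–179
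17. Ball, K.: An Elementary Introduction to Modern Convex Geometry. In: Flavors of Geometry. Cambridge University Press (1997) 1–58
18. Oliveira, R.I.: The Lower Tail of Random Quadratic Forms with Applications to Ordinary Least Squares. Probability Theory and Related Fields **166** (2016) 1175–1194
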